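\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{How Far Can Rounding Replace Retraction? Tight Bounds for Constant-Step Quantized Riemannian Gradient Tracking on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the limits of Quantized Riemannian Gradient Tracking (Q-RGT), in which $n$ agents enforce a manifold constraint only by choosing how to round their $N$-bit gradients. We allow every rounding rule that uses the grid of Q-RGT and respects its error range, even rules that know the whole problem. The step size is constant, at most the inverse smoothness constant, and tuned to the function class. On the unit sphere of $\R^d$, with $d\ge5$ and a network of $n\ge3$ agents fixed, the best rule needs $\Theta(2^N\epsilon^{-2}+2^{-N}\epsilon^{-3})$ iterations in the worst case to reach an $\epsilon$-stationary and $\epsilon$-feasible point, for $\log_2(7\sqrt d)\le N\le c/\epsilon$. Thus too many bits are harmful, as are too few. The best bit-width in this range gives a squared residual of order $K^{-4/5}$ after $K$ iterations, so the $\mathcal O(1/K)$ rate stated for Q-RGT is unattainable. The upper bound is achieved by a new local rounding rule and holds on every smooth compact submanifold. For the time-averaged residual, non-increasing step sizes cannot improve the exponent $4/5$.
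\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} tasks in signal processing and learning ask a network of agents to agree on a unit vector or an orthonormal frame. They have the form
\begin{equation}
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n\in\M,
\end{equation}
where $\M$ is a compact submanifold and the smooth, possibly non-convex, function $f_i$ is known only to agent $i$. Gradient tracking finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations when feasibility is maintained by a retraction \cite{rgt}, a projection \cite{prgt,prgc}, or a landing term \cite{rfgt}.

\begin{table}[t]
\caption{Iterations to squared residual $\epsilon^2$. The last two rows are under the conditions of Corollary~\ref{cor}.}
\centering
\begin{tabular}{ccc}
\hline
Methods & Feasibility by & Iterations\\
\hline
RGT \cite{rgt} & Retraction & $\mathcal O(\epsilon^{-2})$\\
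PRGC \cite{prgc} & Projection & $\mathcal O(\epsilon^{-2})$\\
RFGT \cite{rfgt} & Landing & $\mathcal O(\epsilon^{-2})$\\
Q-RGT \cite{qrgt} & Rounding & $\mathcal O(\epsilon^{-2})$ (stated)\\
\hline
Best rule, given $N$ & Rounding & $\Theta(2^N\epsilon^{-2}+2^{-N}\epsilon^{-3})$\\
Best rule, best $N$ & Rounding & $\Theta(\epsilon^{-5/2})$\\
\hline
\end{tabular}
\label{tab}
\end{table}

Ref.~\cite{qrgt} proposed a fourth mechanism. If the Riemannian gradient is to be quantized anyway, each entry can be rounded in the direction that moves the iterate toward $\M$. The quantization error then has two opposing roles: it is the noise that limits accuracy, and it is the only correction applied to the drift off $\M$. This leads to the question: what is the best rate that any choice of roundings can deliver? Table~\ref{tab} compares our answer with earlier results. Throughout, the manifold and the network are fixed, and step sizes are at most the inverse smoothness constant and are chosen before the instance. Our contributions are the following.

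\begin{enumerate}
\item We give a deterministic local rounding rule whose time-averaged squared residual is $\mathcal O(1/(\alpha K)+\alpha^24^{-N})$ for constant steps $\alpha\le c2^{-N}$. This holds on every smooth compact submanifold and for every $N\ge1$.
\item On the sphere, with $d\ge5$, $n\ge3$ and $\log_2(7\sqrt d)\le N\le c/\epsilon$, we prove that this rule has optimal iteration complexity among all rounding rules with constant steps. The best bit-width is $\frac12\log_2(1/\epsilon)+\mathcal O(1)$, and it needs $\Theta(\epsilon^{-5/2})$ iterations.
\item In the same setting with identical local functions, the complexity is $\Theta(2^N\epsilon^{-2})$. It grows exponentially with the number of bits.
\item For the time-averaged residual, we extend the $\Omega(\epsilon^{-5/2})$ bound to all non-increasing step sizes.
\end{enumerate}

These results also correct \cite[Theorem~2]{qrgt}, whose proof bounds the smallest squared Riemannian gradient by $\mathcal O(1/(\alpha K))$. That proof treats the quantized gradient as a Lipschitz function of the iterate, which it is not. Lemma~\ref{lattice} shows that the bound fails both for the quantizer of \cite{qrgt} and for unbiased stochastic rounding. This agrees with the accuracy floors in the experiments of \cite{qrgt}.

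\section{Related Works}

\subsection{Retraction-Free Optimization}

Ref.~\cite{landing} introduced the landing field, which adds an explicit normal force to the gradient. Refs.~\cite{rfgt,rfextra} developed decentralized retraction-free methods, and Ref.~\cite{eflanding} combined landing with compression and error feedback. The instability of orthonormality constraints under unnormalized updates is familiar from minor component analysis \cite{douglas}. Ref.~\cite{qrgt}, the work closest to ours, differs from these methods in that the grid spacing caps the normal force.

\subsection{Quantization and Error Feedback}

Carrying the rounding error to the next step is the idea behind Sigma-Delta modulation \cite{dd} and error feedback \cite{seide}. We use this idea, together with the virtual iterates of Ref.~\cite{sk}. In Euclidean space, Refs.~\cite{stich,sahu} obtained upper bounds with an $\epsilon^{-3}$ term for error feedback with heterogeneous data or absolute compressors. Compressing differences avoids this term \cite{ef21,prgc}, but it changes the recursion studied here. Ref.~\cite{xia} biased the rounding toward descent directions, and Ref.~\cite{kim} proved hitting-time lower bounds for stochastic rounding of iterates on a fixed grid. To our knowledge, no earlier work determines the best rate over all rounding rules when rounding must also enforce a constraint.

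\subsection{Lower Bounds in Fixed Dimension}

Entrywise rounding errors grow with the dimension, so we need hard instances of fixed dimension. Valley constructions go back to Ref.~\cite{vavasis}, and Refs.~\cite{zhou,ou} recently showed that the exponent in $\epsilon^{-2}$ is optimal on $\R^d$ for large fixed $d$. On a cube of fixed dimension, however, fewer queries suffice \cite{bm,ou}. Moreover, our rules may know the objective, so query bounds do not apply to them. We trap the trajectory instead, using a curve of the kind in Assouad's embedding \cite{assouad} and the idea of Whitney's example \cite{whitney}. Ref.~\cite{du} also used Whitney extension to slow down gradient descent.

\section{Preliminaries}

\subsection{Notations}

Let $\M\subset\R^D$ be a smooth compact submanifold without boundary, with matrices identified with vectors. We write $\|\cdot\|$ for the Euclidean norm, $[x]_j$ for the $j$-th entry, and $e_j$ for the $j$-th basis vector. Bold letters stack local variables, a bar denotes the network average, $\bar{\mathbf x}=\mathbf 1\otimes\bar x$, and $f=\frac1n\sum_if_i$.

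Since the iterates leave $\M$, we set $\grad f_i(x)=P(x)\nabla f_i(x)$. Here $P$ is a locally Lipschitz matrix field on $\R^D$ that equals the tangent projector on $\M$. On the Stiefel manifold we use the formula given in \cite{qrgt} at every $x$, namely $P(x)y=y-\frac12x(x^\top y+y^\top x)$. On the sphere $\operatorname{St}(d,1)$ this is
\begin{equation}
P(x)=I-xx^\top.\label{P}
\end{equation}

\begin{assumption}\label{aW}
(Network) The mixing matrix $W$ is symmetric and doubly stochastic, and $\sigma_2:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$.
\end{assumption}

\begin{assumption}\label{af}
(Smoothness) Each $\nabla f_i$ is $1$-Lipschitz on $\R^D$ and has norm at most $1$ on $\M$.
\end{assumption}

Multi-step consensus is covered by replacing $W$ with a power of $W$. Positive constants $c,C$, and those hidden in $\mathcal O$ and $\Theta$, depend only on $\M$, $P$ and $W$. They never depend on $N$, $\epsilon$, the iteration index, or the step sizes. ``Small'' means smaller than such a constant.

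\subsection{Rounding Rules}

Put $\delta=1/(2^N-1)$ and $h(g)=2\delta\|g\|_\infty$.

\begin{definition}\label{adm}
(Admissible Rounding) A vector $\Gamma$ is an admissible rounding of $g\in\R^D$ if
\[
\Gamma\in h(g)\,(\mathbb Z+\tfrac12)^D\quad\text{and}\quad\|\Gamma-g\|_\infty\le\tfrac32h(g).
\]
\end{definition}

These are the grid and the error range of the quantizer in \cite{qrgt}, which dithers by up to half a cell and then rounds up or down. Rounding to nearest and stochastic rounding are admissible too. Every admissible rounding satisfies
\begin{equation}
\|\Gamma-g\|\le3\sqrt D\,\delta\|g\|.\label{rel}
\end{equation}

\begin{definition}
(Run) An instance consists of $f_1,\dots,f_n$ and $x_0\in\M$. Given step sizes $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$, a run is any sequence with $x_{i,0}=x_0$, $s_{i,0}=\Gamma_{i,0}$ and
\begin{equation}
\begin{aligned}
x_{i,k+1}&=\textstyle\sum_jW_{ij}x_{j,k}-\alpha_ks_{i,k},\\
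s_{i,k+1}&=\textstyle\sum_jW_{ij}s_{j,k}+\Gamma_{i,k+1}-\Gamma_{i,k},
\end{aligned}\label{run}
\end{equation}
where each $\Gamma_{i,k}$ is an admissible rounding of $g_{i,k}:=\grad f_i(x_{i,k})$.
\end{definition}

Eq.~(\ref{run}) is the Q-RGT recursion. As in \cite{qrgt}, only the gradients are quantized. Averaging gives $\bar s_k=\bar\Gamma_k$ and $\bar x_{k+1}=\bar x_k-\alpha_k\bar\Gamma_k$. With $X_k:=\|\mathbf x_k-\bar{\mathbf x}_k\|$, the squared residual is
\[
\E_k:=\|\grad f(\bar x_k)\|^2+\dist(\bar x_k,\M)^2+X_k^2 .
\]

\begin{definition}
(Complexity) $K^*(\epsilon,N)$ is the least $K$ for which there is a constant step size $\alpha\in(0,1]$ such that every instance satisfying Assumption~\ref{af} has a run with $\min_{k<K}\E_k\le\epsilon^2$. Restricting to instances with $f_1=\cdots=f_n$ defines $K^*_{=}(\epsilon,N)$.
\end{definition}

Only one successful run is required. A lower bound on $K^*$ therefore covers rules with memory, randomness, coordination between agents, and full knowledge of the instance.

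\section{Gradient Tracking with Carried Rounding}

\subsection{The Algorithm}

Fix a small $R>0$ such that the nearest-point map $\pi$ onto $\M$ is smooth near $U:=\{x:\dist(x,\M)\le R\}$. Let $\hat\nu(x)=(x-\pi x)/\|x-\pi x\|$ on $U\setminus\M$, and $\hat\nu=0$ on $\M$.

As in \cite{qrgt}, let $\mathcal N(x)=\dist(x,\M)^2$, or $\mathcal N(x)=\|x^\top x-I\|^2$ on the Stiefel manifold. Put $\nu=\nabla\mathcal N/\|\nabla\mathcal N\|$, with $\nu=0$ where this is undefined. Then
\begin{equation}
\|\nu(x)-\hat\nu(x)\|\le C\dist(x,\M),\qquad x\in U.\label{nu}
\end{equation}
For the first choice, $\nu=\hat\nu$. For the second, the polar decomposition $x=QS$ gives $x-\pi x=Q(S-I)$ and $\nabla\mathcal N=4(x-\pi x)S(S+I)$, which implies (\ref{nu}). So no projection is computed on the Stiefel manifold.

\begin{algorithm}[htbp]
\caption{Carried rounding at agent $i$, used in Eq.~(\ref{run})}
\label{alg}
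\begin{algorithmic}[1]
\REQUIRE $x_{i,k}$, $g_{i,k}$ and the carry $\theta_{i,k}$, where $\theta_{i,0}=0$.
\STATE Set $h_{i,k}=h(g_{i,k})$.
\STATE If $h_{i,k}=0$, return $\Gamma_{i,k}=0$ and $\theta_{i,k+1}=\theta_{i,k}$.
\STATE Set $y=g_{i,k}/h_{i,k}+\frac12\nu(x_{i,k})+\theta_{i,k}$.
\STATE Return $\Gamma_{i,k}=h_{i,k}(\lfloor y\rfloor+\frac12)$ and $\theta_{i,k+1}=y-\lfloor y\rfloor-\frac12$, entrywise.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} keeps $\|\theta_{i,k}\|_\infty\le\frac12$ and satisfies
\begin{equation}
\Gamma_{i,k}=g_{i,k}+h_{i,k}\big(\tfrac12\nu(x_{i,k})+\theta_{i,k}-\theta_{i,k+1}\big),\label{sd}
\end{equation}
so it is admissible. The carry is stored in grid cells rather than in absolute units. It therefore shrinks with the gradient, as does the available normal force.

\subsection{Technical Lemmas}

Let $m_k=\|\mathbf g_k\|$ and $q=\sqrt{(1+\sigma_2)/2}$, so that $\sigma_2<q^2<1$. Let $\chi=0$ if all $f_i$ are equal, and $\chi=1$ otherwise. The first lemma applies to every run.

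\begin{lemma}\label{cons}
Suppose that each $\grad f_i$ is $C$-Lipschitz on $\R^D$ and $\alpha_0$ is small. Then
\begin{align}
\|\mathbf g_{k+1}-\mathbf g_k\|&\le C\alpha_0m_k,\label{slowg}\\
X_k&\le C\alpha_0(\delta+\alpha_0+\chi q^k)m_k.\label{X1}
\end{align}
If $\chi=0$, then also
\begin{equation}
X_k\le C(\delta+\alpha_0)\textstyle\sum_{j<k}\sigma_2^{k-1-j}\alpha_jm_j.\label{X2}
\end{equation}
\end{lemma}

\begin{proof}
Let $S_k=\|\mathbf s_k-\bar{\mathbf s}_k\|$. Eq.~(\ref{run}) gives the usual recursions \cite{quli}
\[
\begin{aligned}
X_{k+1}&\le\sigma_2X_k+\alpha_kS_k,\\
S_{k+1}&\le\sigma_2S_k+\|\mathbf\Gamma_{k+1}-\mathbf\Gamma_k\|.
\end{aligned}
\]
We have $X_0=0$, and (\ref{rel}) gives $\|\mathbf\Gamma_j\|\le Cm_j$ and $S_0\le C(\delta+\chi)m_0$.

Assume inductively that $m_{j+1}\ge qm_j$ for all $j<k$. Since $\sigma_2<q$, unrolling the recursions gives $S_j\le Cm_j$ for $j\le k$, and then $X_k\le C\alpha_0m_k$. Hence
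\[
\|\mathbf x_{k+1}-\mathbf x_k\|\le2X_k+\alpha_k(S_k+\|\mathbf\Gamma_k\|)\le C\alpha_0m_k .
\]
This proves (\ref{slowg}) at $k$. For small $\alpha_0$ it gives $m_{k+1}\ge qm_k$, which closes the induction.

Now (\ref{rel}) and (\ref{slowg}) give $\|\mathbf\Gamma_j-\mathbf\Gamma_{j-1}\|\le C(\delta+\alpha_0)m_j$. Unrolling again, with $m_j\le q^{j-k}m_k$ for $j\le k$ and $\sigma_2<q^2$, yields $S_k\le C(\delta+\alpha_0+\chi q^k)m_k$. Substituting this in $X_k\le\sum_{j<k}\sigma_2^{k-1-j}\alpha_jS_j$ gives (\ref{X2}), and summing the geometric series gives (\ref{X1}).
\end{proof}

For the rest of this section we use Algorithm~\ref{alg} with a constant step $\alpha\le\delta$, under Assumptions~\ref{aW} and~\ref{af}. We multiply $P$ by a compactly supported cutoff equal to $1$ on $U$. Then the maps $\grad f_i$ are bounded and Lipschitz, so Lemma~\ref{cons} applies and $m_k\le C$. The next lemma shows that the run stays in $U$, so the cutoff has no effect. Define
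\[
z_k=\bar x_k-\frac\alpha n\sum_ih_{i,k}\theta_{i,k},\qquad r_k=\dist(z_k,\M).
\]
By (\ref{sd}), $z_{k+1}=z_k-\alpha v_k$, where
\[
v_k=\frac1n\sum_i\Big[g_{i,k}+\frac{h_{i,k}}2\nu(x_{i,k})+(h_{i,k+1}-h_{i,k})\theta_{i,k+1}\Big].
\]
For $0<\eta\le1-q$, put
\[
b_k=\alpha\big(\delta+(1-\eta\delta)^k\big)m_k .
\]
Then $\alpha\delta m_k\le b_k\le2\alpha m_k$. By (\ref{X1}), with $C$ independent of $\eta$,
\begin{equation}
X_k+\max_i\|x_{i,k}-z_k\|\le Cb_k.\label{near}
\end{equation}

\begin{lemma}\label{feas}
There are constants $A,\eta,c_0>0$ such that, if $\alpha\le c_0\delta$, then $r_k\le Ab_k$ for all $k$, and all $x_{i,k}$, $\bar x_k$ and $z_k$ lie in $U$.
\end{lemma}

\begin{proof}
We choose $A\ge4$, then $\eta$, then $c_0$. The constants $C$ in this proof do not depend on these choices. We have $r_0=0$. Suppose $r_k\le Ab_k$. If $Ac_0$ is small, then (\ref{near}) puts all the points at time $k$ in $U$. Let $p_k=\pi z_k$ and
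\[
\hat g_k=\grad f(p_k),\qquad u_k=\frac1{2n}\sum_ih_{i,k}\hat\nu(x_{i,k}).
\]
By (\ref{slowg}), $|h_{i,k+1}-h_{i,k}|\le Cb_k$. Together with (\ref{nu}) and (\ref{near}), this gives
\begin{equation}
\|v_k-\hat g_k-u_k\|\le C(r_k+b_k)\le CA\alpha m_k.\label{v}
\end{equation}
Also $\|\hat g_k\|\le1$ and $\|\hat g_k\|\le m_k+C(r_k+b_k)\le2m_k$. Since $\hat g_k$ is tangent at $p_k$, we have $\dist(p_k-\alpha\hat g_k,\M)\le C\alpha^2\|\hat g_k\|^2$. Therefore
\begin{equation}
r_{k+1}\le\|z_k-p_k-\alpha u_k\|+CA\alpha^2m_k.\label{r}
\end{equation}
With $c_1=1/(2n\sqrt D)$, the mean spacing satisfies $4c_1\delta m_k\le\bar h_k\le2\delta m_k$. We claim that
\begin{equation}
\|z_k-p_k-\alpha u_k\|\le Ab_k-c_1\alpha\delta m_k.\label{claim}
\end{equation}
If $r_k\le Ab_k/2$, this follows from $\|\alpha u_k\|\le\alpha\delta m_k\le b_k$ and $A\ge4$. Otherwise, since $x\mapsto x-\pi x$ is Lipschitz on $U$,
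\[
\|\hat\nu(x_{i,k})-\hat\nu(z_k)\|\le Cb_k/r_k\le\tfrac12
\]
for $A$ large. Thus $\|u_k-\frac12\bar h_k\hat\nu(z_k)\|\le\bar h_k/4$. As $z_k-p_k=r_k\hat\nu(z_k)$ and $\alpha\bar h_k\le r_k$, the left side of (\ref{claim}) is at most $r_k-\alpha\bar h_k/4$. This proves the claim.

Finally, (\ref{slowg}) gives $b_k-b_{k+1}\le\alpha(\eta\delta+C\alpha)m_k$. Combining this with (\ref{r}) and (\ref{claim}),
\[
r_{k+1}-Ab_{k+1}\le\alpha m_k(-c_1\delta+A\eta\delta+CA\alpha).
\]
The right side is nonpositive for $\eta=\min\{1-q,c_1/(2A)\}$ and $c_0\le c_1/(2CA)$.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{upper}
Under Assumptions~\ref{aW} and~\ref{af}, let $N\ge1$ and $\alpha\le c\delta$. Then Algorithm~\ref{alg} with constant step $\alpha$ satisfies, for all $K\ge1$,
\[
\frac1K\sum_{k<K}\E_k\le C\Big(\frac1{\alpha K}+\chi\,\alpha^2\delta^2\Big).
\]
\end{theorem}

\begin{proof}
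We keep the notation of Lemma~\ref{feas}, and now absorb $A$ and $\eta$ into the constants. The derivative of $\pi$ is Lipschitz and equals $P$ on $\M$. Hence
\[
\|p_{k+1}-p_k+\alpha P(p_k)v_k\|\le C\alpha\|v_k\|(r_k+\alpha\|v_k\|).
\]
By (\ref{v}), $\|v_k\|\le\|\hat g_k\|+C\delta m_k\le C$, so the right side is at most $C\alpha(b_k+\alpha\|\hat g_k\|)$. Since $P(\pi x)\hat\nu(x)=0$, (\ref{near}) gives $\|P(p_k)u_k\|\le Cb_k$. Using the first inequality of (\ref{v}), we obtain
\[
\|p_{k+1}-p_k+\alpha\hat g_k\|\le C\alpha(b_k+\alpha\|\hat g_k\|).
\]
For $p,p'\in\M$, the normal part of $p'-p$ at $p$ is $\mathcal O(\|p'-p\|^2)$. So $f(p')\le f(p)+\langle\grad f(p),p'-p\rangle+C\|p'-p\|^2$, as in \cite[Proposition~1]{qrgt}. By Young's inequality, for small $\alpha$,
\[
f(p_{k+1})\le f(p_k)-\tfrac\alpha2\|\hat g_k\|^2+C\alpha b_k^2 .
\]
The oscillation of $f$ on $\M$ is at most $C$, so
\begin{equation}
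\sum_{k<K}\|\hat g_k\|^2\le\frac C\alpha+C\sum_{k<K}b_k^2.\label{sum}
\end{equation}
By (\ref{near}) and Lemma~\ref{feas}, $\E_k\le2\|\hat g_k\|^2+Cb_k^2$. Moreover, $\sum_{k<K}b_k^2\le C\alpha^2(K\delta^2+1/\delta)$ and $\alpha^2/\delta\le1/\alpha$. This settles the case $\chi=1$.

If $\chi=0$, then $m_k\le\sqrt n\|\hat g_k\|+C\alpha m_k$, so $b_k\le C\alpha\|\hat g_k\|$. The last sum in (\ref{sum}) is then absorbed by the left side.
\end{proof}

\section{Lower Bounds for All Rounding Rules}

\subsection{The Setting}

In this section $\M=\operatorname{St}(d,1)$, $P$ is given by (\ref{P}), Assumption~\ref{aW} holds, and
\begin{equation}
d\ge5,\qquad 2^N\ge7\sqrt d.\label{range}
\end{equation}
Hence $\delta\le1/15$ and $3\sqrt d\,\delta\le16/35$. For $d=5$, the condition on the bit-width is $N\ge4$.

We specify each hard function on a fixed region and extend it by a fixed smooth, compactly supported cutoff. Its Euclidean and Riemannian gradients are then bounded by $C$ and $C$-Lipschitz. Definition~\ref{adm} is invariant under scaling. So for $0<\mu\le1$, the runs for $\mu f_i$ with steps $\alpha_k$ have the same iterates as the runs for $f_i$ with steps $\mu\alpha_k$, and the values of $\E_k$ differ by a factor of at most $\mu^{-2}$. We take $\mu$ to be a small constant, so that $\mu f_i$ satisfies Assumption~\ref{af}. It therefore suffices to treat the unscaled functions \emph{with $\alpha_0$ and $\epsilon$ small}, which we assume in Lemmas~\ref{lattice}--\ref{valley}.

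When all $f_i$ equal $f$, write $G_k=\grad f(\bar x_k)$ and $\bar\Gamma_k=G_k+\xi_k$. From $m_k\le\sqrt n\|G_k\|+CX_k$ and (\ref{X1}), we get $m_k\le2\sqrt n\|G_k\|$. Then (\ref{rel}) and (\ref{X1}) give
\begin{equation}
\begin{aligned}
\|\xi_k\|&\le3\sqrt d\,\delta\|G_k\|+CX_k\\
&\le\min\{\tfrac12,\,C(\delta+\alpha_0^2)\}\,\|G_k\|.
\end{aligned}\label{xi}
\end{equation}

\subsection{Too Few Bits: A Lattice Obstruction}

The grid spacing normally varies with the iterate. The first instance freezes it, which confines the network average to a lattice.

\begin{lemma}\label{lattice}
Let $n\ge3$. There is an instance on which every run satisfies $\E_k+\E_{k+1}\ge c\alpha_k^2\delta^2$ for all $k$. If the step is a constant $\alpha$, then also $\|\grad f(\bar x_k)\|\ge c\alpha\delta$ for all $k$.
\end{lemma}

\begin{proof}
Let $f_i=0$ for $i>3$. For $i\le3$ and $\|x-e_d\|\le1/4$, let
\[
f_i(x)=2\operatorname{artanh}[x]_i-\frac{\sum_{j\le3,\,j\ne i}[x]_j+\Lambda[x]_d}{\sqrt{1-[x]_i^2}},
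\]
where $\Lambda$ is a large constant. The entry $[\grad f_i(x)]_i$ is the derivative of $f_i$ along the field $e_i-[x]_ix$. Along this field, $\operatorname{artanh}[x]_i$ has derivative $1$, and $[x]_j/\sqrt{1-[x]_i^2}$ has derivative $0$ for $j\ne i$. Hence
\begin{equation}
[\grad f_i(x)]_i=2\quad\text{exactly.}\label{two}
\end{equation}

Put $u=\Lambda(x-e_d)$. For $\|u\|_\infty\le1$, Taylor expansion at $e_d$ gives
\begin{equation}
\grad f_i(x)=3e_i-(e_1+e_2+e_3)+H_iu+\zeta_i,\label{lin}
\end{equation}
where $H_i=I-e_ie_i^\top+e_de_d^\top$ and $\|\zeta_i\|_\infty\le C\|u\|_\infty/\Lambda$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so that $\|\zeta_i\|_\infty\le\|u\|_\infty/30$. If $\|u\|_\infty\le0.9$, then every entry other than the $i$-th has modulus at most $1.93$. By (\ref{two}), the spacing is then exactly $4\delta$, and each entry has rounding error at most $6\delta\le0.4$.

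Start at $x_0=ae_1+\sqrt{1-a^2}\,e_d$ with $a=\alpha_0\delta/n$, and let $u_k=\Lambda(\bar x_k-e_d)$. We show by induction that $\|u_k\|_\infty\le0.8$. If this holds at $k$, then all agents satisfy $\|u\|_\infty\le0.9$, because $X_k\le C\alpha_0$. The constant terms in (\ref{lin}) sum to zero, and $H_1+H_2+H_3$ is diagonal with entries in $[2,6]$. With $\beta=\Lambda\alpha_k/n\le1/6$,
\[
\|u_{k+1}\|_\infty\le0.8(1-2\beta)+\beta(1.2+0.1+C\alpha_0)\le0.8 .
\]

Summing (\ref{lin}) now gives $\|\grad f(\bar x_k)\|\ge c\|\bar x_k-e_d\|$ for all $k$. Each entry of $n\bar\Gamma_k$ is a sum of three odd multiples of $2\delta$, so it is an odd multiple of $2\delta$. Thus $\|\bar x_{k+1}-\bar x_k\|\ge2\alpha_k\delta/n$, which gives the first claim. For a constant step, $[\bar x_k]_1$ is always an odd multiple of $\alpha\delta/n$, which gives the second.
\end{proof}

\subsection{Too Many Bits: A Curvature Obstruction}

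Let all $f_i$ be equal, and put $y_k=\|\bar x_k\|^2-1$. Then
\begin{equation}
y_{k+1}=y_k+\alpha_k^2\|\bar\Gamma_k\|^2-2\alpha_k\langle\bar x_k,G_k+\xi_k\rangle.\label{y}
\end{equation}
Along a path of unit length with gradients of order one, the quadratic term adds order $\alpha$, while rounding can remove only order $\delta$. Note that $\E_k\le\epsilon^2$ implies $|y_k|\le3\epsilon$.

\begin{lemma}\label{drift}
There is an instance with equal $f_i$ such that, if some run has $\E_k\le\epsilon^2$ for some $k$, then
\[
\textstyle\sum_{j<K}\alpha_j\le1+CK(\delta+\epsilon)\quad\text{for all }K.
\]
\end{lemma}

\begin{proof}
Let $k_1$ be the first index with $\sum_{j<k_1}\alpha_j\ge1/10$. If there is none, the claim is trivial. Otherwise it suffices to show $\alpha_{k_1}\le C(\delta+\epsilon)$, and we may assume $\delta\le\alpha_0$.

Take $x_0=e_2$ and $f(x)=[x]_1/\|x\|$ for $\frac12\le\|x\|\le2$. In this region, $\grad f=\nabla f\perp x$ and $\|\nabla f\|^2=(1-f^2)/\|x\|^2$. Put $\ell_j=\alpha_j\|G_j\|$ and $\Delta_j=1+f(\bar x_j)$.

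Suppose $|y_j|\le1/2$ for all $j<k$. For these $j$, smoothness and (\ref{xi}) give $0\le\Delta_{j+1}\le\Delta_j-\alpha_j\|G_j\|^2/4$. Hence $f(\bar x_j)\le0$, and $\Delta_j\le1-f(\bar x_j)^2\le\frac32\|G_j\|^2$. It follows that $\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}}\ge c\ell_j$, so $\sum_{j<k}\ell_j\le C$.

By (\ref{X2}) and the monotonicity of the steps, $\sum_{j<k}\alpha_jX_j\le C\alpha_0\sum_{j<k}\alpha_j\ell_j$. Summing (\ref{y}) and using the first line of (\ref{xi}),
\begin{equation}
\Big|y_k-\sum_{j<k}\alpha_j^2\|\bar\Gamma_j\|^2\Big|\le C\delta+C\alpha_0\sum_{j<k}\alpha_j\ell_j.\label{ysum}
\end{equation}
In particular $|y_k|\le C\alpha_0\le1/2$. By induction, these estimates hold for all $k$.

For $j<k_1$ we have $\|\bar\Gamma_j\|\le2$ and $\|\bar x_j-e_2\|\le1/5$, so $\|G_j\|\ge1/2$. Thus $\E_k\le\epsilon^2$ forces $k\ge k_1$. Let $Q=\sum_{j<k_1}\alpha_j^2\ge\alpha_{k_1}/10$. The sum on the left of (\ref{ysum}) is at least $Q/16$. The sum on the right is at most $CQ+C\alpha_{k_1}\le CQ$. Therefore $3\epsilon\ge y_k\ge Q/32-C\delta$, as required.
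\end{proof}

In Lemma~\ref{drift} the sphere neither attracts nor repels, and this already suffices for the exponent $5/2$. A repelling instance gives the sharp dependence on $N$ when $\delta<\epsilon$.

\begin{lemma}\label{repel}
Let the step be a constant $\alpha$. There is an instance with equal $f_i$ such that, if some run has $\E_K\le\epsilon^2$ for some $K$, then $\alpha\le C(\delta+\exp(-c/\epsilon))$.
\end{lemma}

\begin{proof}
Let $\vartheta(x)=[x]_1/\|x\|$, and define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\max\{2\epsilon,1-4|t|\}$. Take $x_0=e_2$ and $f=\phi\circ\vartheta+\frac12\|x\|^2$ for $\frac12\le\|x\|\le2$. Then
\begin{equation}
\grad f(x)=\phi'(\vartheta)\nabla\vartheta-(\|x\|^2-1)x,\label{rep}
\end{equation}
and the two terms are orthogonal. Since $\grad f$ is bounded and Lipschitz and $\|G_0\|=1$, there is a constant $c_2\le1$ such that $\|G_k\|\ge1/2$ and $|y_k|\le1/2$ for $k\le k_2:=\lfloor c_2/\alpha\rfloor$.

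We may assume that $\delta/\alpha$ is small. Then (\ref{xi}) gives $3\|\xi_k\|\le c_2\alpha/64$. Whenever $0\le y_k\le1$, (\ref{y}) and (\ref{rep}) yield
\[
y_{k+1}\ge(1+2\alpha)y_k+\alpha^2\big(\|G_k\|^2/4-c_2/64\big).
\]
So $y_k$ gains at least $\alpha^2/32$ in each of the first $k_2$ steps, and $y_{k_2}\ge c_2\alpha/64$. Moreover, $y_{k+1}\ge(1+\alpha)y_k$ whenever $c_2\alpha/64\le y_k\le1$. Steps have length at most $C\alpha$, so once $y_k$ exceeds $1$ it never falls below $1/2$.

Consequently, $\E_K\le\epsilon^2$ implies $K>k_2$, $0\le y_k\le3\epsilon$ for all $k\le K$, and
\begin{equation}
3\epsilon\ge(1+\alpha)^{K-k_2}c_2\alpha/64.\label{grow}
\end{equation}
By (\ref{rep}), $\|G_K\|\le\epsilon$ requires $|\vartheta(\bar x_K)|>1/2$. One step changes $\vartheta$ by at most $C\alpha$. If $k\le K$ and $|\vartheta(\bar x_k)|\ge1/4$, then $\|G_k\|\le C\epsilon$, and the change is at most $C\alpha\epsilon$. Hence $K\ge c/(\alpha\epsilon)$, which exceeds $2k_2$ for small $\epsilon$. Now (\ref{grow}) gives $\alpha\le C\exp(-c/\epsilon)$.
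\end{proof}

\subsection{Small Steps: A Valley That Rounding Cannot Leave}

It remains to show that small steps are costly, even for a rule that knows where the stationary points are. We use two classical results.

\begin{proposition}\label{wh}
(Whitney \cite[Ch.~VI, Thm.~4]{stein}) Let $Z\subset\R^d$ be closed. Let $a:Z\to\R$ and $V:Z\to\R^d$ be bounded by $A$, with $V$ being $A$-Lipschitz and
\[
|a(p')-a(p)-\langle V(p),p'-p\rangle|\le A\|p'-p\|^2
\]
for $p,p'\in Z$. Then some $T\in C^1(\R^d)$ has $T=a$ and $\nabla T=V$ on $Z$, and $\nabla T$ is $C_dA$-Lipschitz, where $C_d$ depends only on $d$.
\end{proposition}

\begin{proposition}\label{fed}
(Federer \cite[Thms.~4.8, 4.18]{federer}) Let $Z$ be a smooth simple closed curve with $\dist(p'-p,T_pZ)\le\|p'-p\|^2/(8r_0)$ for all $p,p'\in Z$. On the set $\{\dist(x,Z)\le2r_0\}$, the nearest point $\Pi x\in Z$ is unique, $\Pi$ is $2$-Lipschitz, and $\frac12\dist(x,Z)^2$ has gradient $x-\Pi x$.
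\end{proposition}

\begin{lemma}\label{valley}
There is an instance with equal $f_i$ on which every run satisfies $\|G_k\|>\epsilon$ whenever $\sum_{j<k}\alpha_j\le c\epsilon^{-2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.} Let $\rho=3^{-J}$ for an integer $J\ge1$, and let $E_0,E_1$ be the standard basis of $\mathbb C^2=\R^4$. Define
\[
\begin{aligned}
\omega(t)&=\tfrac14\textstyle\sum_{j=0}^J3^{-j}\exp(\mathrm i\,9^jt)\,E_{j\bmod2},\\
\gamma(t)&=\big(\omega(t),\sqrt{1-\|\omega(t)\|^2},0,\dots,0\big)\in\M .
\end{aligned}
\]
Since $\|\omega\|\le3/8$, we have $\|\dot\gamma\|\le C/\rho$ and $\|\ddot\gamma\|\le C/\rho^3$. All constants in this proof are independent of $J$. For $0<\tau:=|t'-t|\le\pi$, put $\ell=\|\gamma(t')-\gamma(t)\|$. We claim that
\begin{equation}
\ell\ge c\min\{\tau/\rho,\sqrt\tau\}.\label{snow}
\end{equation}
Let $j\le J$ be the largest index with $\lambda:=9^j\tau\le\pi$. In $4\omega$, the increment of term $j$ has modulus $3^{-j}\cdot2\sin(\lambda/2)$. The earlier terms of the same parity contribute at most $3^{-j}\lambda/8$, and the later ones at most $3^{-j}/4$.

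If $j=J$, there are no later terms, and $\ell\ge c3^{-J}\lambda=c\tau/\rho$. If $j<J$, then $\lambda\in[\pi/9,\pi]$. The concave function $2\sin(\lambda/2)-(\lambda+2)/8$ exceeds $1/20$ at both ends of this interval, so $\ell\ge3^{-j}/80\ge c\sqrt\tau$. This proves (\ref{snow}).

Thus $Z=\gamma(\R)$ is a simple closed curve, $\|\dot\gamma\|\ge c/\rho$, and $\tau\le C\ell$. Furthermore,
\begin{equation}
\begin{aligned}
\|\dot\gamma(t')-\dot\gamma(t)\|&\le C\ell/\rho^2,\\
\|\gamma(t')-\gamma(t)-(t'-t)\dot\gamma(t)\|&\le C\ell^2/\rho .
\end{aligned}\label{jet}
\end{equation}
For $\tau\le\rho^2$, this follows from $\tau\le C\rho\ell$ and the bound on $\ddot\gamma$. For $\tau>\rho^2$, it follows from $\tau\le C\ell^2$, $\rho\le C\ell$ and the bound on $\dot\gamma$.

\emph{Step 2: the function.} Let $v=\dot\gamma/\|\dot\gamma\|^2$, so that $c\rho\le\|v\|\le B\rho$ for a constant $B$. By (\ref{jet}),
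\[
\begin{gathered}
\|v(t')-v(t)\|=\frac{\|\dot\gamma(t')-\dot\gamma(t)\|}{\|\dot\gamma(t')\|\,\|\dot\gamma(t)\|}\le C\ell,\\
|\langle v(t),\gamma(t')-\gamma(t)\rangle-(t'-t)|\le C\ell^2 .
\end{gathered}
\]
Since $\tau\le C\ell$, Proposition~\ref{wh} gives a function $T$ with $C$-Lipschitz gradient such that
\[
T(\gamma(t))=\sin t,\qquad\nabla T(\gamma(t))=v(t)\cos t .
\]
By (\ref{jet}), Proposition~\ref{fed} applies with $r_0=c_3\rho$ for any small constant $c_3$. Fix a smooth $\varphi$ with $\varphi(t)=t/2$ on $[0,1]$ and $\varphi$ constant on $[2,\infty)$. With $\kappa=c_3/(8B)$, define for $\|x\|\le2$
\[
f(x)=r_0^2\,\varphi\big(\dist(x,Z)^2/r_0^2\big)+\kappa T(x)-\tfrac14\|x\|^2 .
\]
By Proposition~\ref{fed}, $\nabla f$ is $C$-Lipschitz.

Let $\dist(x,Z)\le r_0$, $p=\Pi x$ and $w=x-p$. Since $\|x-w\|=1$, we have $P(x)(w-x/2)=w-\frac12\|w\|^2x$. Also $P(p)\nabla T(p)=\nabla T(p)$. Hence
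\begin{equation}
\begin{aligned}
\|\grad f(x)-w-\kappa\nabla T(p)\|&\le C(r_0+\kappa)\|w\|\\
&\le\|w\|/100,
\end{aligned}\label{tube}
\end{equation}
once $c_3$ is fixed small enough. Here $w\perp\nabla T(p)$ and $\kappa\|\nabla T(p)\|\le r_0/8$. In particular,
\begin{equation}
\tfrac12\kappa\|\nabla T(p)\|\le\|\grad f(x)\|\le2r_0.\label{size}
\end{equation}

\emph{Step 3: the run.} Start at $x_0=\gamma(0)$, and let $p_k=\Pi\bar x_k$ and $w_k=\bar x_k-p_k$. We show by induction that $\|w_k\|\le r_0$. By (\ref{xi}) and (\ref{size}), step $k$ has length at most $3\alpha_kr_0\le r_0/2$. This settles the case $\|w_k\|\le r_0/2$.

Otherwise, (\ref{tube}) gives $\|G_k\|\le1.26\|w_k\|$ and $\langle w_k,G_k\rangle\ge0.99\|w_k\|^2$. By (\ref{xi}), $\langle w_k,\bar\Gamma_k\rangle\ge\|w_k\|^2/3$ and $\|\bar\Gamma_k\|\le2\|w_k\|$. For $\alpha_k\le1/6$ we get
\[
\dist(\bar x_{k+1},Z)\le\|w_k-\alpha_k\bar\Gamma_k\|\le\|w_k\|.
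\]

It follows that $\|p_{k+1}-p_k\|\le6\alpha_kr_0$, and so $|T(p_{k+1})-T(p_k)|\le C\alpha_k\rho^2$. Thus $|T(p_k)|\le1/2$ while $\sum_{j<k}\alpha_j\le c\rho^{-2}$. For such $k$, writing $p_k=\gamma(t)$, we have $|\cos t|\ge1/2$. Then (\ref{size}) gives $\|G_k\|\ge c_4\rho$ for a constant $c_4$. Choosing $J$ with $\epsilon<c_4\rho\le3\epsilon$ proves the lemma.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{lower}
On $\operatorname{St}(d,1)$, under (\ref{P}), (\ref{range}) and Assumption~\ref{aW}, for small $\epsilon$,
\[
K^*(\epsilon,N)\ge K^*_{=}(\epsilon,N)\ge c\,\epsilon^{-2}\min\{2^N,\exp(c/\epsilon)\}.
\]
If $n\ge3$, then also $K^*(\epsilon,N)\ge c\,2^{-N}\epsilon^{-3}$.
\end{theorem}

\begin{proof}
Suppose that the step $\alpha$ succeeds within $K$ iterations on all instances with equal $f_i$. Apply the lemmas after the scaling described above. Lemma~\ref{valley} gives $\alpha K\ge c\epsilon^{-2}$, and Lemma~\ref{repel} gives $\alpha\le C(\delta+\exp(-c/\epsilon))$. If $\alpha$ succeeds on all instances and $n\ge3$, then Lemma~\ref{lattice} also gives $\alpha\le C\epsilon/\delta$. Both bounds follow, since $2^{-N}\le\delta\le2^{1-N}$.
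\end{proof}

\begin{corollary}\label{cor}
On $\operatorname{St}(d,1)$, under (\ref{P}) and Assumption~\ref{aW}, let $d\ge5$, $n\ge3$, and let $\epsilon$ be small. For $\log_2(7\sqrt d)\le N\le c/\epsilon$,
\[
\begin{aligned}
K^*(\epsilon,N)&=\Theta\big(2^N\epsilon^{-2}+2^{-N}\epsilon^{-3}\big),\\
K^*_{=}(\epsilon,N)&=\Theta\big(2^N\epsilon^{-2}\big).
\end{aligned}
\]
The minimum of $K^*(\epsilon,N)$ over all $N\ge\log_2(7\sqrt d)$ is $\Theta(\epsilon^{-5/2})$. Algorithm~\ref{alg} attains this order with $N=\lceil\frac12\log_2(1/\epsilon)\rceil$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{upper} with $\alpha=c\min\{\delta,\epsilon/\delta\}$, or with $\alpha=c\delta$ for equal $f_i$. The lower bounds follow from Theorem~\ref{lower}. For the minimum over $N$, use its first bound when $2^N\ge\epsilon^{-1/2}$ and its second bound otherwise.
\end{proof}

Decreasing the step size destroys the lattice of Lemma~\ref{lattice}. It does not improve the exponent for the time average bounded in Theorem~\ref{upper}.

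\begin{theorem}\label{sched}
In the setting of Theorem~\ref{lower}, let $n\ge3$. Fix $N$, $K$ and non-increasing steps in $(0,1]$. If every instance satisfying Assumption~\ref{af} has a run with $\frac1K\sum_{k<K}\E_k\le\epsilon^2$, then $K\ge c\epsilon^{-5/2}$.
\end{theorem}

\begin{proof}
Let $\Sigma=\sum_{k<K-1}\alpha_k$. Each of the given runs has $\E_k\le\epsilon^2$ for some $k<K$. Lemma~\ref{valley} gives $\Sigma\ge c\epsilon^{-2}$, and then Lemma~\ref{drift} gives $\Sigma\le CK(\delta+\epsilon)$. By Lemma~\ref{lattice} and the Cauchy--Schwarz inequality,
\[
2K\epsilon^2\ge c\delta^2\textstyle\sum_{k<K-1}\alpha_k^2\ge c\delta^2\Sigma^2/K .
\]
Hence $\Sigma\le CK\min\{\delta+\epsilon,\epsilon/\delta\}\le CK\sqrt\epsilon$, and the claim follows.
\end{proof}

\section{Conclusion}

Rounding alone can enforce any smooth compact manifold constraint in gradient tracking, but on the sphere it is polynomially slower than a retraction. Under the conditions of Corollary~\ref{cor}, curvature limits the step size to order $2^{-N}$, and the grid limits it to order $2^N\epsilon$. The optimal squared residual is therefore of order $K^{-2/3}$ at a fixed bit-width and $K^{-4/5}$ at the best one. We have not optimized the dependence on the dimension or the network. Our lower bounds do not cover bit-widths below $\log_2(7\sqrt d)$, adaptive or non-monotone steps, or the best single iterate under decreasing steps.

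\end{document}
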